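\documentclass[runningheads]{llncs}

\usepackage{amssymb,amsmath,stmaryrd,proof,hyperref}

\newcommand{\calc}{\mathsf{LNIF}}
\newcommand{\ifl}{\mathsf{IF}}
\newcommand{\g}{\mathcal{G}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\imp}{\supset}
\newcommand{\seq}[4]{{#1} \sslash {#2} \vdash {#3} \sslash {#4}}
\newcommand{\at}[2]{{#1}\,{:}\,{#2}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\cut}{(cut)}
\newcommand{\lift}{(\mathit{lift})}
\newcommand{\idone}{(id_{1})}
\newcommand{\idtwo}{(id_{2})}
\newcommand{\botl}{(\bot_{l})}
\newcommand{\landl}{(\land_{l})}
\newcommand{\landr}{(\land_{r})}
\newcommand{\lorl}{(\lor_{l})}
\newcommand{\lorr}{(\lor_{r})}
\newcommand{\impl}{(\supset_{l})}
\newcommand{\improne}{(\supset_{r1})}
\newcommand{\imprtwo}{(\supset_{r2})}
\newcommand{\alll}{(\forall_{l})}
\newcommand{\allrone}{(\forall_{r1})}
\newcommand{\allrtwo}{(\forall_{r2})}
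\newcommand{\existsl}{(\exists_{l})}
\newcommand{\existsr}{(\exists_{r})}

\begin{document}

\title{A Short Proof of Syntactic Cut-Elimination for Intuitionistic Fuzzy Logic in Linear Nested Sequents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Cut-Elimination for Intuitionistic Fuzzy Logic}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Lyon's syntactic cut-elimination theorem for $\calc$, a linear nested sequent calculus for intuitionistic fuzzy logic. The fourteen admissibility and invertibility lemmata that precede the original proof are replaced by one \emph{covering lemma}: a sequent is derivable whenever it contains a derivable sequent in a possibly decomposed form. This lemma is proved by a single induction on derivations. Cut is then eliminated by an induction on the cut formula and on the derivation of one premise. The argument is effective, and uses neither semantics nor height-preservation.

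\keywords{Cut-elimination \and Fuzzy logic \and G\"odel logic \and Linear nested sequents \and Proof theory \and Structural rules}
\end{abstract}

\section{Introduction}

Intuitionistic fuzzy logic ($\ifl$) can be approached from two directions. It is the first-order logic of the G\"odel truth functions on the real unit interval~\cite{BaaPreZac07}, and it is the intermediate logic of linear Kripke frames with constant domains~\cite{GabSheSkv09}. Its propositional part goes back to G\"odel~\cite{God32} and Dummett~\cite{Dum59}, and its name is due to Takeuti and Titani~\cite{TakTit84}.

Analytic calculi for $\ifl$ have been obtained by adding structure to Gentzen's sequents~\cite{Gen35}. Baaz and Zach~\cite{BaaZac00} gave a hypersequent calculus, building on work of Avron~\cite{Avr91}. A formalism closer to the Kripke semantics is that of \emph{linear nested sequents}, due to Lellmann~\cite{Lel15} and descended from Masini's 2-sequents~\cite{Mas92}. Kuznets and Lellmann~\cite{KuzLel18} used it for propositional G\"odel logic, proving cut-elimination and Lyndon interpolation. Lyon~\cite{Lyo20} added quantifier rules, obtaining the calculus $\calc$, and proved that cuts can be eliminated from it syntactically. This last theorem is our subject.

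Most of the work in its proof is preparatory. Fourteen admissibility and invertibility lemmata~\cite[Lem.~3--16]{Lyo20} are established in a careful order, some with preservation of height and some without. For instance, contraction on the right needs the merging of components and the inversion of the right rules for $\imp$ and $\forall$. These inversions are proved by permuting such rules past one another, which in turn needs a height-preserving rule for moving formulae between components. The theorem then follows by a triple induction, with the propositional cases taken from~\cite{KuzLel18}.

We prove the same theorem, for the same calculus and the same cut rule, from the definitions alone. The observation behind the proof is that weakening, contraction, merging, substitution and inversion are instances of one statement, which is strong enough to serve as its own inductive hypothesis. There are three steps:
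\begin{itemize}
\item[$\blacktriangleright$] \emph{Covering}: A sequent \emph{covers} a formula occurrence if it contains either that occurrence or what is left of it after decomposition.
\item[$\blacktriangleright$] \emph{The covering lemma}: If $\h$ covers an image of a derivable sequent $\g$, then $\h$ is derivable. We replay the derivation of $\g$ bottom-up on $\h$, skipping each decomposition that has already been performed.
\item[$\blacktriangleright$] \emph{Cut-elimination}: We follow the cut formula through the derivation of one premise. The covering lemma supplies all that is needed from the other.
\end{itemize}
In particular, no permutations between logical rules are examined, contraction needs no induction of its own, and heights are never compared.

Several ingredients are borrowed. The clauses that define covering are essentially Hintikka's conditions on signed formulae~\cite{Smu68}, read from subformulae to formulae. On a single propositional antecedent they give the closure $\mathcal{C}l(\Gamma)$ that Fiorentini and Ferrari~\cite{FioFer18} use in intuitionistic proof search (cf.\ the evaluation relations of~\cite{FerFioFio15}). Inverting one premise of a cut while tracing the cut formula through the other is the Sch\"utte--Tait method~\cite{Tai68}. Baaz and Ciabattoni~\cite{BaaCia02} applied it to hypersequents for $\ifl$, and~\cite{Lyo20}, extending~\cite{KuzLel18}, treats universal cut formulae in this way. Tracing several copies at once goes back to Gentzen's mix rule, and Pfenning~\cite{Pfe00} showed how to replace heights by structural induction. What we add is the covering lemma and its use in place of all the structural lemmata. There are also semantic proofs of cut-admissibility for $\ifl$, by Lahav and Avron~\cite{LahAvr13} for hypersequents and by Lyon~\cite{Lyo23} for nested sequents with a linearity rule. These concern other calculi, and they construct counter-models instead of transforming derivations. For $\calc$ we know of no earlier proof besides that of~\cite{Lyo20}.

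Sect.~\ref{sec:prelims} fixes the language, and Sect.~\ref{sec:calculus} recalls $\calc$ and sets up notation. Sect.~\ref{sec:properties} contains the whole proof. Sect.~\ref{sec:conclusion} comments on its scope.

\section{Logical Preliminaries}\label{sec:prelims}

We use disjoint, countably infinite sets of \emph{variables} $x,y,\ldots$ and \emph{parameters} $a,b,\ldots$. Formulae are given by
\[
A ::= p(t_{1},\ldots,t_{n}) \mid \bot \mid (A \land A) \mid (A \lor A) \mid (A \imp A) \mid \forall x A \mid \exists x A
\]
where $p$ is a predicate of arity $n \geq 0$ and each $t_{i}$ is a variable or a parameter. Only formulae without free variables occur in sequents. We write $A[a/x]$ for the result of putting $a$ for the free occurrences of $x$ in $A$. The \emph{complexity} $|A|$ is the number of binary connectives and quantifiers in $A$. A \emph{substitution} $h$ is a function from parameters to parameters that moves only finitely many of them. It need not be injective. Substitutions act on formulae in the obvious way, and
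\begin{equation}\label{eq:subst}
h(A[a/x]) = h(A)[h(a)/x].
\end{equation}

The logic $\ifl$ consists of the formulae valid in all linearly ordered intuitionistic Kripke models with constant domain~\cite{GabSheSkv09}. We mention models only for motivation.

\section{The Calculus $\calc$}\label{sec:calculus}

A \emph{(linear nested) sequent} is an expression $\Gamma_{1} \vdash \Delta_{1} \sslash \cdots \sslash \Gamma_{n} \vdash \Delta_{n}$, where $n \geq 1$ and the $\Gamma_{i}$ and $\Delta_{i}$ are finite, possibly empty, multisets of formulae. The expressions $\Gamma_{i} \vdash \Delta_{i}$ are its \emph{components}, and $\|\g\|$ is the number of components of $\g$. Fig.~\ref{fig:calculus} shows the rules of $\calc$. \emph{Derivable} always means derivable by these rules, hence without cut. The calculus is sound and complete for $\ifl$~\cite[Thm.~2 and~3]{Lyo20}, but we use neither fact.

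\begin{figure}[t]
\hrule
\small
\[
\infer[\idone]{\seq{\g}{\Gamma,P}{P,\Delta}{\h}}{}
\qquad
\infer[\idtwo]{\g \sslash \Gamma_{1},P \vdash \Delta_{1} \sslash \h \sslash \Gamma_{2} \vdash P,\Delta_{2} \sslash \f}{}
\]
\[
\infer[\botl]{\seq{\g}{\Gamma,\bot}{\Delta}{\h}}{}
\qquad
\infer[\lift]
{\g \sslash \Gamma_{1},A \vdash \Delta_{1} \sslash \h \sslash \Gamma_{2} \vdash \Delta_{2} \sslash \f}
{\g \sslash \Gamma_{1},A \vdash \Delta_{1} \sslash \h \sslash \Gamma_{2},A \vdash \Delta_{2} \sslash \f}
\]
\[
\infer[\landl]{\seq{\g}{\Gamma,A \land B}{\Delta}{\h}}{\seq{\g}{\Gamma,A,B}{\Delta}{\h}}
\quad
\infer[\landr]{\seq{\g}{\Gamma}{\Delta,A \land B}{\h}}
{\seq{\g}{\Gamma}{\Delta,A}{\h} & \seq{\g}{\Gamma}{\Delta,B}{\h}}
\]
\[
\infer[\lorr]{\seq{\g}{\Gamma}{\Delta,A \lor B}{\h}}{\seq{\g}{\Gamma}{\Delta,A,B}{\h}}
\quad
\infer[\lorl]{\seq{\g}{\Gamma,A \lor B}{\Delta}{\h}}
{\seq{\g}{\Gamma,A}{\Delta}{\h} & \seq{\g}{\Gamma,B}{\Delta}{\h}}
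\]
\[
\infer[\impl]{\seq{\g}{\Gamma,A \imp B}{\Delta}{\h}}
{\seq{\g}{\Gamma,B}{\Delta}{\h} & \seq{\g}{\Gamma,A \imp B}{A,\Delta}{\h}}
\]
\[
\infer[\alll]{\seq{\g}{\Gamma,\forall x A}{\Delta}{\h}}{\seq{\g}{\Gamma,A[a/x],\forall x A}{\Delta}{\h}}
\qquad
\infer[\existsr]{\seq{\g}{\Gamma}{\exists x A,\Delta}{\h}}{\seq{\g}{\Gamma}{A[a/x],\exists x A,\Delta}{\h}}
\]
\[
\infer[\existsl^{\dag}]{\seq{\g}{\Gamma,\exists x A}{\Delta}{\h}}{\seq{\g}{\Gamma,A[a/x]}{\Delta}{\h}}
\]
\[
\infer[\improne]{\g \sslash \Gamma \vdash \Delta,A \imp B}{\g \sslash \Gamma \vdash \Delta \sslash A \vdash B}
\qquad
\infer[\allrone^{\dag}]{\g \sslash \Gamma \vdash \Delta,\forall x A}{\g \sslash \Gamma \vdash \Delta \sslash {} \vdash A[a/x]}
\]
\[
\infer[\imprtwo]
{\g \sslash \Gamma_{1} \vdash \Delta_{1},A \imp B \sslash \Gamma_{2} \vdash \Delta_{2} \sslash \h}
{\g \sslash \Gamma_{1} \vdash \Delta_{1} \sslash A \vdash B \sslash \Gamma_{2} \vdash \Delta_{2} \sslash \h
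& \g \sslash \Gamma_{1} \vdash \Delta_{1} \sslash \Gamma_{2} \vdash \Delta_{2},A \imp B \sslash \h}
\]
\[
\infer[\allrtwo^{\dag}]
{\g \sslash \Gamma_{1} \vdash \Delta_{1},\forall x A \sslash \Gamma_{2} \vdash \Delta_{2} \sslash \h}
{\g \sslash \Gamma_{1} \vdash \Delta_{1} \sslash {} \vdash A[a/x] \sslash \Gamma_{2} \vdash \Delta_{2} \sslash \h
& \g \sslash \Gamma_{1} \vdash \Delta_{1} \sslash \Gamma_{2} \vdash \Delta_{2},\forall x A \sslash \h}
\]
\hrule
\caption{The calculus $\calc$ of~\cite{Lyo20}. Here $P$ is atomic, and the contexts $\g$, $\h$, $\f$ may be empty. In the rules marked $\dag$, the \emph{eigenvariable} $a$ must be absent from the conclusion.}
\label{fig:calculus}
\end{figure}

We need a way to refer to formula occurrences. We index the components of a sequent $\g$, from left to right, by increasing rational numbers called \emph{positions}, and write $\pos(\g)$ for the set of these. The choice of numbers has no bearing on derivability. Rationals are convenient because a component can be inserted while all others keep their positions. The successor of $i$ in $\pos(\g)$, if there is one, is denoted $i^{+}$.

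A \emph{signed formula} $\varphi$ has the form $A^{l}$ or $A^{r}$, and $\overline{\varphi}$ is the same formula with the other sign. The \emph{entries} $\at{i}{A^{l}}$ and $\at{i}{A^{r}}$ stand for an occurrence of $A$ on the left and on the right of the component at position $i$, respectively. For a multiset $W$ of signed formulae, $\at{i}{W}$ is the multiset of the entries $\at{i}{\varphi}$ with $\varphi \in W$. We write $\g,X$ for the result of adding an entry, or a multiset of entries, $X$ at positions of $\g$.

The \emph{principal} entries of an inference are the formula occurrences displayed in its conclusion. The \emph{auxiliary} entries of a premise are those displayed in it, not counting a principal entry that is retained in place. Thus every non-auxiliary entry of a premise occurs in the conclusion.

We call $\improne$, $\imprtwo$, $\allrone$ and $\allrtwo$ the \emph{nesting rules}. They share one pattern. Let $\at{i}{\varphi}$ be principal. The first premise has a new position $k$ directly after $i$, and its auxiliary entries are $\at{k}{\{A^{l},B^{r}\}}$ or $\at{k}{A[a/x]^{r}}$. There is a second premise exactly when $i$ is not the last position of the conclusion. It has no new position, and its auxiliary entry is $\at{i^{+}}{\varphi}$.

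\section{Proof-Theoretic Properties of $\calc$}\label{sec:properties}

Think of the positions as a chain of worlds, and read $\at{i}{A^{l}}$ as ``$A$ holds at $i$'' and $\at{i}{A^{r}}$ as ``$A$ fails at $i$''. The next definition collects some evident consequences of the entries of a sequent under this reading.

\begin{definition}[Witness, Covering, Refinement]\label{def:cover}
The \emph{witnesses} of a signed formula are the multisets listed below, where $b$ ranges over all parameters.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l@{\quad}l@{\qquad}|@{\qquad}l@{\quad}l}
\varphi & \textit{witnesses} & \varphi & \textit{witnesses}\\ \hline
(A \land B)^{l} & \{A^{l},B^{l}\} & (A \land B)^{r} & \{A^{r}\},\ \{B^{r}\}\\
(A \lor B)^{l} & \{A^{l}\},\ \{B^{l}\} & (A \lor B)^{r} & \{A^{r},B^{r}\}\\
(A \imp B)^{l} & \{B^{l}\} & (A \imp B)^{r} & \{A^{l},B^{r}\}\\
(\exists x A)^{l} & \{A[b/x]^{l}\} & (\forall x A)^{r} & \{A[b/x]^{r}\}\\
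& & \bot^{r} & \textit{the empty multiset}
\end{array}
\]
Signed atoms, $\bot^{l}$, $(\forall x A)^{l}$ and $(\exists x A)^{r}$ have no witnesses. The entries \emph{covered} by a sequent $\g$ are generated by the following clauses, for $i,j \in \pos(\g)$.
\begin{description}
\item[(C1)] Every entry of $\g$ is covered.
\item[(C2)] Let $i \leq j$. If $\at{i}{A^{l}}$ is covered, so is $\at{j}{A^{l}}$. If $\at{j}{A^{r}}$ is covered, so is $\at{i}{A^{r}}$.
\item[(C3)] If $W$ is a witness of $\varphi$ and $\at{i}{W}$ is covered, so is $\at{i}{\varphi}$.
\end{description}
Here a multiset is covered if all its members are. We say that $\h$ \emph{refines} $\g$, written $\g \sqsubseteq \h$, if $\pos(\g) \subseteq \pos(\h)$ and $\h$ covers every entry of $\g$.
\end{definition}

\begin{lemma}\label{lm:basic}
\begin{enumerate}
\item[(i)] If $\g$ covers $\at{i}{\varphi}$, then there is a position $j$, with $j \leq i$ if $\varphi$ has sign $l$ and $j \geq i$ if $\varphi$ has sign $r$, such that either $\at{j}{\varphi}$ occurs in $\g$, or $\g$ covers $\at{j}{W}$ for some witness $W$ of $\varphi$.
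\item[(ii)] If $\g \sqsubseteq \h$, then $\h$ covers everything that $\g$ covers. Hence $\sqsubseteq$ is transitive, and $\g \sqsubseteq \h$ implies $(\g,X) \sqsubseteq (\h,X)$.
\item[(iii)] Every premise of an inference of $\calc$ refines the conclusion.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In the generation of $\at{i}{\varphi}$, go back through the final uses of (C2) until (C1) or (C3) is reached. (ii) The entries covered by $\h$ include the entries of $\g$ and are closed under (C2) and (C3). (iii) Only the principal entry can be missing from a premise. In the first premise of a nesting rule it is covered by (C3) followed by (C2), and in the second by (C2). In any other premise from which it is missing, the auxiliary entries form a witness for it, and (C3) applies.
\qed
\end{proof}

The next lemma concerns the rules that remove their principal entry from every premise. It says that for these, a witness can always be exposed by working bottom-up.

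\begin{lemma}\label{lm:unfold}
Let $\h$ cover $\at{i}{\varphi}$, where $\varphi$ has one of the forms
\[
(A \land B)^{l},\ \ (A \land B)^{r},\ \ (A \lor B)^{l},\ \ (A \lor B)^{r},\ \ (\exists x A)^{l},\ \ (A \imp B)^{r},\ \ (\forall x A)^{r}.
\]
Then $\h$ follows by zero or more inferences from refinements of $\h$, each of which covers $\at{j}{W}$ for some witness $W$ of $\varphi$ and some position $j \geq i$. For the first five forms we may take $j = i$.
\end{lemma}

\begin{proof}
Take $j$ from Lem.~\ref{lm:basic}(i). If $\h$ covers a witness at $j$, no inference is needed. Otherwise $\at{j}{\varphi}$ occurs in $\h$, and we apply its logical rule bottom-up, with a fresh eigenvariable where one is required.

For the first five forms, each premise contains a witness at $j$. The witnesses of these forms have the same sign as $\varphi$, so in both alternatives (C2) carries the witness from $j$ to $i$.

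For the last two forms we have $j \geq i$, and the first premise contains a witness at a new position after $j$. The second premise, if present, contains $\at{j^{+}}{\varphi}$, and we repeat the step on that entry. Second premises have the same positions as $\h$, so the repetition ends at the last position.

All sequents obtained refine $\h$ by Lem.~\ref{lm:basic}(ii) and (iii).
\qed
\end{proof}

\begin{definition}[Map]
A \emph{map} $h$ from $\g$ to $\h$ consists of a substitution and a function $\pos(\g) \to \pos(\h)$, both written $h$, such that $i \leq j$ implies $h(i) \leq h(j)$. The \emph{image} of an entry $\at{i}{A^{s}}$, where $s \in \{l,r\}$, is $\at{h(i)}{h(A)^{s}}$.
\end{definition}

\begin{lemma}[Covering Lemma]\label{lm:cover}
Let $h$ be a map from $\g$ to $\h$ such that $\h$ covers the image of every entry of $\g$. If $\g$ is derivable, then so is $\h$. In particular, every refinement of a derivable sequent is derivable.
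\end{lemma}

\begin{proof}
We use induction on the derivation of $\g$, for all $\h$ and $h$ at once. Consider the last inference. By \emph{adjusting} $h$ to one of its premises we mean choosing a new value for the eigenvariable and a value for the new position, if the premise has these. This does not change the images of the entries of $\g$.

Call a refinement $\h'$ of $\h$ \emph{good} if, for some premise $\g'$, we can adjust $h$ to a map from $\g'$ to $\h'$ under which $\h'$ covers the images of the auxiliary entries of $\g'$. The other entries of $\g'$ occur in $\g$, so their images are covered by $\h$, and hence by $\h'$ (Lem.~\ref{lm:basic}(ii)). By the inductive hypothesis for $\g'$, a good sequent is derivable. It therefore suffices to derive $\h$ from good sequents. Recall that anything obtained from $\h$ by applying rules bottom-up refines $\h$.

\smallskip\noindent
\textbf{$\idone$, $\idtwo$, $\botl$-rules:} Suppose that $\at{i}{P^{l}}$ and $\at{j}{P^{r}}$ are principal, with $i \leq j$. Atoms have no witnesses, so by Lem.~\ref{lm:basic}(i), $\h$ has entries $\at{m}{h(P)^{l}}$ and $\at{n}{h(P)^{r}}$ with $m \leq h(i) \leq h(j) \leq n$. Thus $\h$ is an instance of $\idone$ or $\idtwo$. In the same way, if $\g$ is an instance of $\botl$, then so is $\h$.

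\smallskip
In the remaining cases, let $\at{i}{\varphi}$ be principal, so that $\h$ covers $\at{h(i)}{h(\varphi)}$. The letters $A$, $B$ and $a$ are as in Fig.~\ref{fig:calculus}.

\smallskip\noindent
\textbf{$\lift$-rule:} The auxiliary entry is $\at{j}{\varphi}$ with $j > i$, and $\varphi$ has sign $l$. Since $h(j) \geq h(i)$, the sequent $\h$ is itself good by (C2).

\smallskip\noindent
\textbf{$\alll$, $\existsr$-rules:} As $h(\varphi)$ has no witnesses, Lem.~\ref{lm:basic}(i) gives an entry $\at{j}{h(\varphi)}$ of $\h$, with $j \leq h(i)$ for $\alll$ and $j \geq h(i)$ for $\existsr$. Apply the same rule bottom-up to this entry, with the parameter $h(a)$. The premise is good by~\eqref{eq:subst} and (C2).

\smallskip\noindent
\textbf{$\impl$-rule:} If $\h$ covers $\at{h(i)}{h(B)^{l}}$, then it is good. Otherwise, by Lem.~\ref{lm:basic}(i) and (C2), it has an entry $\at{j}{h(\varphi)}$ with $j \leq h(i)$. Working bottom-up, copy this entry to $h(i)$ by $\lift$ if $j < h(i)$, and apply $\impl$ at $h(i)$. One premise contains $\at{h(i)}{h(B)^{l}}$ and the other contains $\at{h(i)}{h(A)^{r}}$, so both are good.

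\smallskip\noindent
\textbf{$\landl$, $\landr$, $\lorl$, $\lorr$, $\existsl$-rules:} By Lem.~\ref{lm:unfold}, $\h$ follows from refinements $\h'$, each covering $\at{h(i)}{W}$ for some witness $W$ of $h(\varphi)$. For the four propositional rules, $\at{h(i)}{W}$ is the image of the auxiliary entries of one of the premises. For $\existsl$ we have $W = \{h(A)[b/x]^{l}\}$ for some $b$, and by~\eqref{eq:subst} the same holds once the eigenvariable is sent to $b$. So each $\h'$ is good.

\smallskip\noindent
\textbf{Nesting rules:} By Lem.~\ref{lm:unfold}, $\h$ follows from refinements $\h'$, each covering $\at{j}{W}$ for some witness $W$ of $h(\varphi)$ and some $j \geq h(i)$. Fix such an $\h'$.
\begin{itemize}
\item Suppose that $i$ is last in $\g$, or that $j \leq h(i^{+})$. Send the new position of the first premise to $j$, which keeps $h$ monotone. If $\varphi = (\forall x A)^{r}$ and $W = \{h(A)[b/x]^{r}\}$, also send the eigenvariable to $b$. The auxiliary entries of the first premise now have image $\at{j}{W}$, so $\h'$ is good.
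\item Otherwise there is a second premise, and $h(i^{+}) < j$. Then $\h'$ covers $\at{j}{h(\varphi)}$ by (C3), and so $\at{h(i^{+})}{h(\varphi)}$ by (C2). This is the image of the auxiliary entry of the second premise, so $\h'$ is good.
\end{itemize}
This completes the induction. For the last assertion of the lemma, let $h$ be the identity on parameters and positions.
\qed
\end{proof}

Although we do not need them separately, the structural rules and inversions considered in~\cite{Lyo20} are now immediate.

\begin{corollary}\label{cor:structural}
If the conclusion of an inference of $\calc$ is derivable, then so are its premises. Moreover, derivability is preserved by adding an entry or an empty component, contracting two equal entries, deleting $\at{i}{\bot^{r}}$, replacing $\at{i}{A^{r}}$ by $\at{i^{+}}{A^{r}}$, applying a substitution, and merging two adjacent components.
\end{corollary}

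\begin{proof}
Inversion and all but the last two operations produce refinements. For the last two, apply Lem.~\ref{lm:cover} with the given substitution and with the map that identifies the two positions, respectively.
\qed
\end{proof}

We turn to cut, beginning with the case in which the premises share their context.

\begin{lemma}\label{lm:cut}
If $\g,\at{i}{A^{l}}$ and $\g,\at{i}{A^{r}}$ are derivable, then so is $\g$.
\end{lemma}

\begin{proof}
The outer induction is on $|A|$. Put $\varphi = A^{r}$ if $A$ is a disjunction or an existential formula, and $\varphi = A^{l}$ otherwise. The lemma is the case $X = \{\at{i}{\varphi}\}$ of the following statement.
\begin{quote}
Let $\g$ be any sequent and $X$ a finite multiset of entries of the form $\at{j}{\varphi}$, with $j \in \pos(\g)$, such that
\begin{equation}\label{eq:side}
\g,\at{j}{\overline{\varphi}} \ \text{ is derivable for every } \at{j}{\varphi} \in X.
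\end{equation}
If $\g,X$ is derivable, then so is $\g$.
\end{quote}
We prove this by an inner induction on the derivation of $\g,X$. By Lem.~\ref{lm:basic}(ii) and Lem.~\ref{lm:cover}, condition~\eqref{eq:side} remains true when $\g$ is replaced by a refinement. It also remains true when $X$ shrinks.

Suppose first that no principal entry of the last inference belongs to $X$. The premises, if any, then have the form $\g',X$, where the sequents $\g'$ yield $\g$ by the same rule: deleting $X$ changes no positions and cannot violate an eigenvariable condition. Each $\g'$ refines $\g$, so it is derivable by the inner hypothesis. Hence $\g$ is derivable.

Now let $\at{j}{\varphi} \in X$ be principal. The choice of $\varphi$ leaves the following cases.

\smallskip\noindent
\textbf{$\idone$, $\idtwo$, $\botl$-rules:} Here $\varphi$ is $P^{l}$ or $\bot^{l}$. In the former case, the other principal entry is $\at{k}{P^{r}}$ with $k \geq j$, and it lies in $\g$ because of its sign. So $\g$ covers $\at{j}{\overline{\varphi}}$, by (C2) in the former case and by (C3) in the latter. Thus $\g$ refines the derivable sequent $\g,\at{j}{\overline{\varphi}}$, and Lem.~\ref{lm:cover} applies.

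\smallskip\noindent
\textbf{$\lift$-rule:} Here $\varphi = A^{l}$, and the premise is $\g,X,\at{k}{\varphi}$ with $k > j$. The sequent $\g,\at{k}{A^{r}}$ refines $\g,\at{j}{A^{r}}$ by (C2), so it is derivable. Thus~\eqref{eq:side} holds for the larger multiset $X,\at{k}{\varphi}$, and the inner hypothesis gives $\g$.

\smallskip\noindent
\textbf{$\landl$, $\lorr$, $\impl$, $\alll$, $\existsr$-rules:} Each premise has the form $\g,\at{j}{U},X'$, where $\at{j}{U}$ are its auxiliary entries and $X' \subseteq X$. As $\g,\at{j}{U}$ refines $\g$, the inner hypothesis shows that $\g,\at{j}{U}$ is derivable. Also, for every witness $W$ of $\overline{\varphi}$, the sequent $\g,\at{j}{W}$ refines $\g,\at{j}{\overline{\varphi}}$, and so is derivable by~\eqref{eq:side} and Lem.~\ref{lm:cover}. Thus $\g$ becomes derivable when we add, at position $j$, any one of the multisets in the relevant row below.
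\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l@{\qquad}l@{\qquad}l}
\varphi & U & W\\ \hline
(B \land C)^{l} & \{B^{l},C^{l}\} & \{B^{r}\},\ \{C^{r}\}\\
(B \lor C)^{r} & \{B^{r},C^{r}\} & \{B^{l}\},\ \{C^{l}\}\\
(B \imp C)^{l} & \{C^{l}\},\ \{B^{r}\} & \{B^{l},C^{r}\}\\
(\forall x B)^{l} & \{B[a/x]^{l}\} & \{B[a/x]^{r}\}\\
(\exists x B)^{r} & \{B[a/x]^{r}\} & \{B[a/x]^{l}\}
\end{array}
\]
In the last two rows, the outer hypothesis for $B[a/x]$ gives $\g$. Each of the first three rows consists of multisets $\{\beta,\gamma\}$, $\{\overline{\beta}\}$ and $\{\overline{\gamma}\}$, where $\beta$ and $\gamma$ are signed versions of $B$ and $C$. We use the outer hypothesis (IH) twice:
\[
\infer[\text{IH}]{\g}
{
 \infer[\text{IH}]{\g,\at{j}{\beta}}
 {
  \g,\at{j}{\beta},\at{j}{\gamma}
  &
  \infer[\text{Lem.~\ref{lm:cover}}]{\g,\at{j}{\beta},\at{j}{\overline{\gamma}}}{\g,\at{j}{\overline{\gamma}}}
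 }
 &
 \g,\at{j}{\overline{\beta}}
}
\]
This completes both inductions.
\qed
\end{proof}

The cut rule of~\cite{Lyo20} combines the contexts of its premises by the following operation.

\begin{definition}[Splice~\cite{KuzLel18,Mas92}]
The \emph{splice} $\g \oplus \h$ has $\max(\|\g\|,\|\h\|)$ components. Each side of its $t$-th component is the multiset union of the corresponding sides of the $t$-th components of $\g$ and $\h$, where a missing component counts as empty.
\end{definition}

\begin{theorem}[Cut-Elimination, {\cite[Thm.~4]{Lyo20}}]\label{thm:cut}
Consider the rule
\[
\infer[\cut]
{(\g \oplus \f) \sslash \Gamma,\Gamma_{1} \vdash \Delta,\Delta_{1} \sslash \big(\h \oplus (\Gamma_{2} \vdash \Delta_{2} \sslash \cdots \sslash \Gamma_{n} \vdash \Delta_{n})\big)}
{\g \sslash \Gamma \vdash \Delta,A \sslash \h
& \f \sslash A^{k_{1}},\Gamma_{1} \vdash \Delta_{1} \sslash \cdots \sslash A^{k_{n}},\Gamma_{n} \vdash \Delta_{n}}
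\]
where $A^{k}$ stands for $k$ copies of $A$, $\|\g\| = \|\f\|$, $\|\h\| = n-1$, and $k_{1} + \cdots + k_{n} \geq 1$. Every derivation in $\calc$ extended with $\cut$ can be effectively transformed into a derivation of the same sequent in $\calc$.
\end{theorem}

\begin{proof}
It suffices to remove a topmost cut. Let $\K$ be its conclusion. Number the components of the three sequents $1,2,\ldots$, and put $i = \|\g\|+1$. Apart from the displayed copies of $A$, every entry of either premise occurs in $\K$. So $\K,\at{i}{A^{r}}$ refines the left premise. The displayed copies of $A$ in the right premise lie at positions $\geq i$, so $\K,\at{i}{A^{l}}$ refines that premise by (C2). Both refinements are derivable by Lem.~\ref{lm:cover}, and hence $\K$ is derivable by Lem.~\ref{lm:cut}.

For effectiveness, keep with each covered entry a finite tree of applications of (C1)--(C3) that generates it. Every covering asserted above comes with such a tree, and the alternative in Lem.~\ref{lm:basic}(i), which also decides the $\impl$ case of Lem.~\ref{lm:cover}, is read off from it. The proofs of Lem.~\ref{lm:unfold}, \ref{lm:cover} and~\ref{lm:cut} are then terminating recursive constructions of derivations.
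\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Syntactic cut-elimination for $\calc$ has been reduced to two inductions on derivations, the second of which runs inside an induction on the cut formula. The interaction between the nesting rules, which accounts for much of the original proof, comes down to comparing the two positions $j$ and $h(i^{+})$ in the last case of Lem.~\ref{lm:cover}. The side conditions $\|\h\| = n-1$ and $k_{1}+\cdots+k_{n} \geq 1$ were not used, and may be dropped from Thm.~\ref{thm:cut}.

The covering lemma may increase the height of a derivation. Consequently, Cor.~\ref{cor:structural} does not include the height-preservation that~\cite{Lyo20} establishes for some of those operations, which is not part of the cut-elimination theorem. It would be interesting to know whether a covering lemma also yields syntactic cut-elimination for the nested calculi with a linearity rule in~\cite{Lyo23}, in particular for non-constant domains, where a map would have to respect the availability of parameters.

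\end{document}
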